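# A polynomial-time attack on ensembles of independently randomized classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent secret randomness can make the error set of an ensemble exponentially small, which suggests that its adversarial examples might exist and yet be infeasible to find. We prove that this fails, for every architecture, once the vote count is visible and the members have diverse gradients. If each of $M$ members errs with constant probability under $m$-dimensional noise, a polynomial-time black-box attack fools almost all of them with a perturbation of relative size $O(\sqrt{M/m})$. For rotation-invariant members whose individual outputs are visible, we obtain the sharp threshold. The attack fools all of them whenever the product of their error rates exceeds $e^{-(1/2-o(1))m}$, the point at which linear classifiers cease to have any common error.

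## 1 Introduction

A classifier that errs on a small fraction of randomly perturbed inputs has adversarial examples close to almost all of them [GMF+18, FGCC19]. This follows from concentration of measure, whatever the architecture. Since it only asserts existence, a defender can still hope that the examples are hard to find.

Mahloujifar and Mahmoody [MM19] and Etesami, Mahloujifar and Mahmoody [EMM20] made concentration algorithmic in product spaces, and [BEMN25] treats Gaussians under Euclidean distance. The best of these algorithms find a nearby point of a set in time polynomial in the inverse of its measure. A defender therefore needs an error set of negligible measure. Computational robustness is known for tasks with digital signatures built into the data [GJMM20], but one would like to obtain it from ordinary learners.

Shi, Hsu and Bishop [SHB19] proposed a way to do so. They train $M$ binary classifiers with independent hidden randomness, combine them with an error-correcting output code [DB95], and abstain unless almost all the outputs agree with one codeword. If the members fail independently, a fixed perturbation succeeds with probability $e^{-\Omega(M)}$, and the algorithms above take exponential time. Their analysis covers one batch of label queries. It leaves open whether independence yields hardness against an adaptive adversary, and how much of the ensemble's output must be concealed.

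Earlier attacks do not settle this. Many particular ensembles have been broken experimentally [HWC+17], while attacking several linear classifiers at once is NP-hard in the worst case [PS19]. First-order calculations predict that independent gradients improve robustness by a factor $\sqrt M$ [WCWL23], but say nothing about members with discontinuous or obfuscated gradients [ACW18]. Provable gradient attacks concern a single random network of a specified form [DS20, BBC21, MW23, DM26]. Algorithms for the perceptron problem [Gar88, ES22] handle linearly many random constraints, each of which depends on one linear projection.

We give attacks that treat each member as an arbitrary set behind an oracle. The first sees only the number of votes for the target class. It assumes that no fixed direction captures much of a member's smoothed gradient, except possibly one direction on which all members agree. Gradient diversity of this kind is what defenses against transfer attacks aim for [KQ19]. The second attack sees the individual votes and assumes that each member is oriented uniformly at random in a subspace, a symmetry that standard training often produces. For accurate members it matches the best possible attack on linear classifiers, both in the number of members fooled and, for small perturbations, in the leading constant of the distance. To our knowledge, even the existence of a common error up to this threshold was not known for arbitrary sets.

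For one set, our method is the Föllmer drift [Föl85, Leh13], whose discrete relatives underlie [MM19, EMM20]. Gradients are estimated by sampling, as in [IEAL18]. The new step is to show that linearly many such drifts can steer one walk, at all scales, without obstructing each other. The attacks use more than the final label, so they do not contradict [SHB19]. We show that this extra access is necessary.

## 2 Preliminaries

Let $f_1,\dots,f_M:\mathbb R^d\to\{\pm1\}$ be the members, and let $Z\in\{\pm1\}^{N\times M}$ have one codeword per class. As in [SHB19], the ensemble returns the class whose codeword is nearest to $(f_1(x),\dots,f_M(x))$ if the Hamming distance is below $rM$, and abstains otherwise. We condition on $Z$ and assume that its rows are at distance at least $2rM$ from each other. An ordinary voting ensemble is the case of two opposite codewords.

### 2.1 Threat model

The attack takes place on a sphere $\{x_0+Ru:u\in S\}$, where $S$ is the unit sphere of an $m$-dimensional subspace $V$. We write $\sigma$ for the uniform probability measure on $S$. One can think of $x_0$ as a clean input of class $y$ and of $Ru$ as noise. Alternatively, $x_0$ and $Ru$ can be the signal and nuisance components of a natural input.

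Fix a target class $t$. The *target sets* are
$$A_j=\{u\in S: f_j(x_0+Ru)=Z_{tj}\}.$$
Thus $\sigma(A_j)$ is the error rate of $f_j$ on the sphere if $Z_{tj}\ne Z_{yj}$, and its accuracy otherwise.

**Definition 1 (Security challenge).** The adversary receives a challenge $v\sim\sigma$, independent of the ensemble. It must return a point $u\in S$ near $v$ that misses fewer than $rM$ target sets, and is therefore labeled $t$. A *score query* at $u$ returns $\sum_j\mathbf 1_{A_j}(u)$. A *codeword query* returns every $\mathbf 1_{A_j}(u)$. ∎

The perturbation is $R(u-v)$, so $\|u-v\|$ is its size relative to the noise. Running time counts queries, arithmetic operations on real numbers, and Gaussian samples.

### 2.2 Random binary classifiers

The target sets are random Borel sets, and all random objects are assumed jointly measurable. A set has *complexity* at most $B\ge1$ if it meets every great circle in at most $2^B$ arcs.

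Every network with $n$ ReLU or threshold gates has complexity $O(n)$. Indeed, each of the $2^n$ activation patterns is described by $n$ linear inequalities, which cut at most $n$ arcs from a circle. Such networks can contain arbitrary Boolean circuits, including cryptographic hash functions.

We smooth sets with the following noise. For $\xi\perp u$, put $u\oplus\xi=(u+\xi)/\|u+\xi\|$. A *step of size $h$* moves $u$ to $u\oplus\sqrt h\,g$, where $g$ is a standard Gaussian vector in $u^\perp$. Let $T_hf(u)=\mathbb E f(u\oplus\sqrt h\,g)$. Gradients are taken along the sphere.

**Definition 2 (Diversity).** The target sets are *$D$-diverse* if for every $u\in S$ and every finite product $P$ of operators $T_h$ there is a nonrandom vector $s$, possibly zero, with the following property. For each $j$, the gradient $b=\nabla P\mathbf 1_{A_j}(u)$ satisfies $\langle b,s\rangle\ge0$ almost surely, and
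$$\mathbb E\langle b,e\rangle^2\le \mathbb E\|b\|^2/D\qquad\text{for every unit vector }e\perp s.\qquad∎$$

Like the security assumption of [SHB19], this concerns only an adversary without queries. Apart from the shared direction $s$, a direction chosen in advance is $\sqrt D$ times less effective than the member's own gradient.

**Definition 3 (Isotropy).** A random set $A\subseteq S$ is *isotropic* if $UA$ has the same law as $A$ for every orthogonal map $U$ of $V$. ∎

Any fixed set becomes isotropic after a uniformly random orthogonal map. Isotropic sets are $(m-1)$-diverse with $s=0$, because the law of the gradient is invariant under rotations of $u^\perp$. They also resist transfer perfectly: every point chosen in advance has the same chance of lying in $A$.

### 2.3 Main construction

Let $p$ be a lower bound on the measures $\sigma(A_j)$. Set $\eta=(mB/p)^{-C}$ for a large absolute constant $C$, and $h_i=\eta(1-\eta)^{i-1}$. Let $L$ be the least integer with
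$$(1-\eta)^L\le4^{-B}\eta^4e^{-2m^2}.$$
The attack draws a random walk with shrinking steps that ends at the challenge, and then replays it with small shifts.

**Construction 1 (Guided walk).** Given the challenge $v$:

- Put $v_{2L}=v$. For $i=2L,\dots,1$, obtain $v_{i-1}$ from $v_i$ by a step of size $h_i$. Define $g_i'\perp v_{i-1}$ by $v_i=v_{i-1}\oplus\sqrt{h_i}\,g_i'$.
- Put $u_0=v_0$. For $i=1,\dots,2L$, let $O_i$ rotate a plane so as to carry $v_{i-1}$ to $u_{i-1}$, where the plane contains both vectors and its orthogonal complement stays fixed. Set
$$g_i=O_ig_i',\qquad u_i=u_{i-1}\oplus\sqrt{h_i}\,(g_i+a_i).$$
- Output $u=u_{2L}$.

The shift $a_i\perp u_{i-1}$ is zero for $i>L$. For $i\le L$, run $\lceil\eta^{-4}\rceil$ fresh walks from $u_{i-1}$ with unshifted steps of sizes $h_i,\dots,h_{2L}$, and query their endpoints. Let $\hat q_j$ be the average of $\mathbf 1_{A_j}(\text{endpoint})$. Let $\hat b_j$ be the average of $g\,\mathbf 1_{A_j}(\text{endpoint})$, where $g$ is the Gaussian vector of the first step. Then apply one of two rules.

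- *Score rule* with parameter $\lambda$: take $a_i=\lambda\sum_j\hat b_j$. This sum can be computed from score queries.
- *Codeword rule*: with $\theta=p/m^2$ and $\hat w_j=\hat b_j/(\hat q_j+\theta)$, let $a_i$ minimize
$$\|a\|^2+\eta^{-3/2}\sum_j\big(\langle a,\hat w_j\rangle-\|\hat w_j\|^2\big)^2.\qquad∎$$

The codeword rule solves one linear system. For $M\le m$, both versions run in time $\mathrm{poly}(m,B,1/p)$.

## 3 Insecurity results

**Theorem 1 (Score queries).** *For all $p,r,\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose the target sets are independent and $D$-diverse, with complexity at most $B$ and measure at least $p$, and suppose $M\le c\min(D,m)$. Let $\lambda=\frac2p\ln\frac{100}{\epsilon r}$. With probability at least $1-\epsilon$, the score rule returns a point $u$ that misses fewer than $rM$ target sets and satisfies*
$$\|u-v\|^2\le\frac{20\lambda}{\epsilon}\cdot\frac Mm .$$

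The region labeled $t$ can have measure $e^{-\Omega(M)}$, with $M$ proportional to $m$, and the attack still reaches it in polynomial time. No symmetry is assumed.

The proof also allows each score to be replaced by a fresh unbiased estimate of variance at most $M^2$. So the theorem applies, with label queries alone, to a binary classifier that answers using one randomly chosen member.

For independent isotropic sets of given measures, a perturbation chosen in advance fools every member with probability $\prod_j\sigma(A_j)$. The next theorem is stated in terms of this quantity.

**Theorem 2 (Codeword queries).** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose the target sets are independent and isotropic, with complexity at most $B\le e^{cm}$ and measure at least $p\ge e^{-cm}$. Suppose that $\prod_j\sigma(A_j)\ge e^{-K}$, where*
$$M/c\le K\le(1-\epsilon)\frac m2 .$$
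*With probability at least $1-\epsilon$, the codeword rule returns a point $u\in A_1\cap\dots\cap A_M$ with*
$$\|u-v\|^2\le(1+\epsilon)\ln\frac1{1-2K/m}.$$

For small $p$, the attack therefore defeats $(1-\epsilon)m/(2\ln(1/p))$ members of error rate $p$. When $K/m$ is small, it moves a distance of about $\sqrt{2K/m}$. Section 4.2 shows that both constants are optimal, even for an unbounded adversary who knows the ensemble.

For general $p$ one can take $K=M\max(1/c,\ln(1/p))$, losing only a constant factor. For isotropic sets, both theorems also hold for every fixed challenge, since the adversary can first apply a random orthogonal change of coordinates.

We sketch the proofs, which are given in Appendix A. Along an unshifted walk, the conditional probability of ending in $A_j$ is a martingale. Each step is tiny compared with the noise still to come, so the martingale responds almost linearly, however irregular $A_j$ is. Pushing along its gradient drives it to one. The difficulty is that the walk adapts to all the members, so their gradients along it are no longer independent.

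For Theorem 1 we omit one member's push, echoing the omission of one classifier in [SHB19]. That member is then independent of the walk, and diversity shows that the other pushes barely harm it. Restoring its push changes the law of the walk by a bounded factor.

For Theorem 2 we track the likelihood ratio between the guided and unguided walks. It has to account both for the progress made and for any near-dependence among the gradients. This keeps the smallest eigenvalue of their normalized Gram matrix above roughly $1-2K/m$.

## 4 Examples

### 4.1 Analysis of standard learners

Call a learner *equivariant* if applying an orthogonal map $U$ to the training inputs changes the law of its output from that of $f$ to that of $f\circ U^{-1}$. Stochastic gradient descent is equivariant for any network whose first layer is fully connected and has i.i.d. Gaussian initial weights [LZA21]. Every learner becomes equivariant if a secret uniformly random orthogonal map is applied to its inputs. The use of symmetry away from the data span in case 1 below follows [MYV23].

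**Proposition 3.** *Train the members with an equivariant learner and independent seeds, using any code $Z$. Let $x_0\in V^\perp$. The target sets are independent and isotropic if either*

1. *the members share a fixed training set whose inputs lie in $V^\perp$, or*
2. *the members use independent samples, of any size, from a labeled distribution that is invariant under orthogonal maps of $V$.*

*Proof.* Independence is immediate. An orthogonal map of $V$, extended by the identity on $V^\perp$, fixes $x_0$ and preserves the law of each training set. By equivariance it preserves the law of each target set. ∎

In case 1, any $n$ training points allow $m\ge d-n$. In case 2, a mixture of $N$ spherical Gaussian classes allows $m\ge d-N$. Conditioning on the numbers $\sigma(A_j)$ preserves independence and isotropy, so the theorems apply whenever the realized error rates meet their hypotheses.

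### 4.2 Analysis of linear classifiers

**Proposition 4.** *Let $A_j=\{u:\langle w_j,u\rangle\ge\kappa\}$ be caps of fixed measure $p<1/2$ with independent uniform centers, and let $K=M\ln(1/p)$. As $M,m\to\infty$, the following hold with probability tending to one.*

1. *If $r<1/2$ and $M\le m$, every solution of the challenge has $\|u-v\|^2=\Omega(M/m)$.*
2. *If $p$ is small enough in terms of $\epsilon$, every common point has $\|u-v\|^2\ge(1-\epsilon)2K/m$, and there is no common point when $K\ge(1+\epsilon)m/2$.*

*Proof.* Let $W$ have rows $w_j$. With probability tending to one, $\|W\|\le(1+o(1))(1+\sqrt{M/m})$ and $\|Wv\|\le2\sqrt{M/m}$. Also $\kappa\sqrt m$ tends to the upper Gaussian $p$-quantile, which is $(1+o(1))\sqrt{2\ln(1/p)}$ as $p\to0$.

For part 1, about half the coordinates of $Wv$ are negative. A solution must therefore raise at least $(1/2-r-o(1))M$ coordinates by $\kappa$, and the bound on $\|W\|$ gives the claim.

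For part 2, discard members if necessary so that $K\le m$. Then $M/m$ is small when $p$ is small. A common point satisfies $\kappa\sqrt M\le\|Wu\|\le\|W\|$ and $\|u-v\|\ge(\kappa\sqrt M-\|Wv\|)/\|W\|$. These inequalities give both claims. ∎

This threshold is the large-margin limit of Gardner's capacity [Gar88]. By Theorem 2, no other shape of decision boundary lowers it, either for existence or for efficient search.

### 4.3 Analysis of the hypotheses

*Labels alone do not suffice.* Place the class means in $V^\perp$, and let $y(x)$ be the class of the nearest mean. Let $f_j(x)=Z_{y(x),j}$, except that the sign is reversed when the direction of the $V$-component of $x$ lies in an independent random cap of measure $p<r$. The target sets are isotropic.

By Hoeffding's inequality, the ensemble labels any fixed $x$ by $y(x)$ except with probability $e^{-2M(r-p)^2}$. Consider the adversary's run in which every answer is $y(x)$. This run is independent of the caps, so a union bound over its queries and its output shows that $Q$ adaptive label queries succeed with probability at most $(Q+1)e^{-2M(r-p)^2}$.

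*Independence alone does not suffice.* Let each $A_j$ contain each coordinate orthant independently with probability $p$. These sets have complexity $O(\log m)$, and their intersection has measure about $p^M$ when $p^M\ge e^{-m/2}$. Each newly visited orthant lies in the intersection with probability $p^M$, so $Q$ codeword queries find a common point with probability at most $(Q+1)p^M$. If each member instead uses its own random orthonormal basis, Theorem 2 applies, although the members are still random functions of the signs they see.

## 5 Discussion

Multiplying the failure probabilities of diverse classifiers does not by itself separate the existence of adversarial examples from the ability to find them. In the range of our theorems, the guaranteed gain from $M$ members is at most a factor of order $\sqrt M$ in distance. The decision in [SHB19] to reveal only the final label is thus essential, since publishing the decoding distances already permits the attack.

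The attack is not intended to be practical. Its polynomial has large degree, and it makes real-valued queries at very fine scales. An input quantizer shared by all members can violate diversity at those scales, as the orthant example shows. It remains open which trained ensembles can be attacked with bounded precision, or from labels alone.

## A Proofs

Both theorems force $M\le m$ and $m\ge1/c$, so we may take $m$ large. The notation $o(1)$ refers to $m\to\infty$.

The notation $O^*(\cdot)$ hides a polynomial in $m,B,1/p,\ln(1/\eta)$ of absolute degree, whose coefficients may depend on $\epsilon$ and $r$. We choose $C$ so that every term $O^*(\eta^{1/4})$ below is $o(1)$. Since $L=O^*(1/\eta)$, errors of $O^*(\eta^{5/4})$ per step sum to $o(1)$.

A *steered walk* starts at a uniform point $u_0$, independent of the sets, and obeys $u_i=u_{i-1}\oplus\sqrt{h_i}(g_i+a_i)$. The shift $a_i$ may depend on the sets, the path so far and auxiliary randomness, which together form the *past*. It vanishes for $i>L$. Given the past, $g_i$ is a standard Gaussian vector in $u_{i-1}^\perp$. The *energy* is $\mathcal E_i=\sum_{l\le i}\|a_l\|^2$, and $\mathcal E=\mathcal E_L$. Define
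$$q_{i,j}=T_{h_{i+1}}\cdots T_{h_{2L}}\mathbf 1_{A_j},\qquad X_{i,j}=q_{i,j}(u_i),\qquad b_{i,j}=\sqrt{h_i}\,\nabla q_{i,j}(u_{i-1}).$$

The first lemma is a discrete form of Bismut's integration by parts.

**Lemma 5.** *Let $P=T_{k_1}\cdots T_{k_n}$ and $H=\sum_l k_l$, where every $k_l\le\min(m^{-2},H/3)$. If $|f|\le1$, then $Pf$ is smooth and $\|\nabla Pf\|\le\sqrt{2/H}$. Its second derivative along any unit-speed great circle is at most $6/H$ in absolute value.*

*Proof.* Put $z=\langle u,u'\rangle$. A step of size $h$ has density proportional to $z^{-m}\exp(-1/(2hz^2))$ for $z>0$, and zero otherwise. This density is smooth and symmetric in $u,u'$. Its logarithmic derivative in $u$, along a tangent vector $e$, is
$$\beta=h^{-1/2}\langle e,g\rangle\big(1+h(\|g\|^2-m)\big),\qquad\text{where }u'=u\oplus\sqrt h\,g.$$
For $\|e\|\le1$ and $h\le m^{-2}$, we have $\mathbb E\beta=0$ and $\mathbb E\beta^2\le\big((1+h)^2+2h^2(m+1)\big)/h\le2/h$.

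Let $\Omega$ be a skew matrix of norm at most one, and let $\partial$ denote differentiation along $u\mapsto e^{\phi\Omega}u$. Since $T_h$ commutes with rotations, it commutes with $\partial$. Moving $\partial$ to the $l$th factor gives $\partial Pf(u)=\mathbb E[f(\text{endpoint})\beta_l]$ for every $l$, where $\beta_l$ is the variable above for step $l$.

The $\beta_l$ are martingale differences. Averaging the identities with weights $k_l/H$ and applying Cauchy–Schwarz gives $|\partial Pf|\le\sqrt{2/H}$.

Now split $P=P_1P_2$ into blocks of total size at least $H/3$ each. Then $|\partial^2Pf|=|\partial P_1\partial P_2f|\le6/H$. Every unit-speed great circle is an orbit of such an $\Omega$. ∎

**Lemma 6.** *For $i\le L$ we have $\|b_{i,j}\|\le3\sqrt\eta$. If $\|a_i\|=O^*(\sqrt\eta)$, then*
$$X_{i,j}-X_{i-1,j}=\langle b_{i,j},g_i+a_i\rangle+e_{i,j},\tag{1}$$
*where, given the past, $e_{i,j}$ has mean $O^*(\eta^{3/2})$ and $L^4$ norm $O^*(\eta)$. Consequently, if the first three derivatives of $\psi$ are $O^*(1)$ on $[0,1]$, then*
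$$\mathbb E[\psi(X_{i,j})-\psi(X_{i-1,j})\mid\text{past}]=\psi'\langle b_{i,j},a_i\rangle+\tfrac12\psi''\|b_{i,j}\|^2+O^*(\eta^{3/2}),\tag{2}$$
*with the derivatives evaluated at $X_{i-1,j}$.*

*Given the sets and the path, the estimates $\hat q_j$ and $\hat b_j$ at step $i$ have means $X_{i-1,j}$ and $b_{i,j}+O^*(\eta)$. Their mean squared sampling errors are at most $m\eta^4$.*

*Proof.* The remaining noise $H=\sum_{l>i}h_l$ lies between $(1-\eta)^i/2$ and $1$, so $h_i/H\le3\eta$. Lemma 5 gives the bound on $b=b_{i,j}$.

Write $u=u_{i-1}$. The point $u\oplus\xi$ is at angle $\arctan\|\xi\|$ from $u$, which differs from $\|\xi\|$ by at most $\|\xi\|^2$. Taylor's theorem and Lemma 5 give
$$q_{i,j}(u\oplus\sqrt{h_i}\,g)=q_{i,j}(u)+\langle b,g\rangle+\zeta(g),\qquad|\zeta(g)|\le15\eta\|g\|^2.$$
The Gaussian mean of the left side is $X_{i-1,j}$. Hence (1) holds with $e_{i,j}=\zeta(g_i+a_i)-\mathbb E\zeta(g)$, and the $L^4$ bound follows.

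Writing the shifted Gaussian through its density and using Cauchy–Schwarz,
$$|\mathbb E\zeta(g+a_i)-\mathbb E\zeta(g)|\le\|\zeta\|_2\big(e^{\|a_i\|^2}-1\big)^{1/2}=O^*(\eta^{3/2}).$$
The increment in (1) thus has second moment $\|b\|^2+O^*(\eta^{3/2})$ and third absolute moment $O^*(\eta^{3/2})$. This gives (2).

Finally, $\mathbb E\hat b_j=b+\mathbb E[g\zeta(g)]=b+O^*(\eta)$, and each sample has second moment at most $m$. ∎

The next lemma converts energy into distance, and shows that the starting point has little effect.

**Lemma 7.** *With any rule for the shifts, Construction 1 produces a steered walk, and $\|u_{2L}-v\|^2\le\mathcal E/(m-4)$ with probability $1-o(1)$. Moreover, $|q_{0,j}-\sigma(A_j)|\le e^{-m/5}$ everywhere.*

*Proof.* The step densities are symmetric and $v$ is uniform. So $v_0,\dots,v_{2L}$ is an unshifted walk with uniform start, independent of the sets. It follows that $g_i=O_ig_i'$ has the required conditional law.

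Let $\nu_i$ be the squared distance from $v_i$ to the plane of $O_i$. Then $\|O_iv_i-v_i\|=\sqrt{1-\nu_i}\,\|u_{i-1}-v_{i-1}\|$. Also $O_iv_i=u_{i-1}\oplus\sqrt{h_i}g_i$, and normalization is 1-Lipschitz outside the unit ball. Therefore
$$\|u_i-v_i\|\le\sqrt{1-\nu_i}\,\|u_{i-1}-v_{i-1}\|+\sqrt{h_i}\,\|a_i\|.\tag{3}$$
With $\pi_i=\prod_{l>i}(1-\nu_l)$, iteration and Cauchy–Schwarz give $\|u_{2L}-v\|^2\le\mathcal E\sum_ih_i\pi_i$.

We have $\nu_i=h_i\chi/(1+h_i\|g_i'\|^2)$, where $\chi$ is the squared norm of the $m-2$ coordinates of $g_i'$ orthogonal to the plane. Its conditional law does not depend on earlier steps, so the $\nu_i$ are independent. They satisfy
$$\mathbb E\nu_i\ge(m-2)h_i-m^2h_i^2\ge(m-3)h_i,\qquad\mathbb E\nu_i^2\le m^2h_i^2.$$
The sum $\sum_i\nu_i\pi_i$ telescopes to at most one. The terms $(\nu_i-\mathbb E\nu_i)\pi_i$ are uncorrelated, with mean zero and total variance at most $m^2\eta$. Except with probability $m^4\eta$, we therefore have $(m-3)\sum_ih_i\pi_i\le1+1/m$. This proves the distance bound.

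For the last claim, couple two unshifted walks from arbitrary starts in the same way. Let $i$ be the first index with $(1-\eta)^i\le1/2$. By (3), their expected distance at time $i$ is at most $2e^{-(m-3)/4}$. By Lemma 5, $q_{i,j}$ is 5-Lipschitz. Thus $q_{0,j}$ varies by at most $10e^{-(m-3)/4}$, and its mean is $\sigma(A_j)$. ∎

The final $L$ steps are so small that membership is effectively decided before them.

**Lemma 8.** *Suppose a steered walk has $\mathbb E\mathcal E\le m^{3/2}$. With probability $1-o(1)$, we have $u_{2L}\in A_j$ for every $j$ with $X_{L,j}\ge\eta$.*

*Proof.* First consider the unshifted walk. Given its length, each step traverses a uniformly positioned arc of a random great circle. Step $l$ therefore changes $\mathbf 1_{A_j}$ with probability at most $2^B\sqrt{mh_l}$. Hence
$$\mathbb E[X_{L,j}(1-X_{L,j})]\le\Pr[\mathbf 1_{A_j}(u_L)\ne\mathbf 1_{A_j}(u_{2L})]\le2^{B+1}\sqrt{m(1-\eta)^L/\eta}.$$
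The probability that $X_{L,j}\ge\eta$ and $u_{2L}\notin A_j$ is at most $1/\eta$ times this. By the choice of $L$, the sum over $j$ is at most $e^{-m^2}$.

By Lemma 9, the same event has probability at most $(m^{3/2}+1)/m^2$ under the steered walk. ∎

**Proof of Theorem 1.** Let $\mathbb P$ be the law of the sets and the walk under the ideal shifts $\lambda\sum_kb_{i,k}$. By Lemma 6, the squared differences between actual and ideal shifts have total expectation $O^*(\eta)$. By Lemma 9, the actual law is within total variation distance $o(1)$ of $\mathbb P$. We analyze $\mathbb P$.

*Energy.* For $J\subseteq\{1,\dots,M\}$, consider the shifts $a_i=\lambda\sum_{k\in J}b_{i,k}$. By (1), the increment of $\sum_{k\in J}X_{i,k}$ has conditional mean $\|a_i\|^2/\lambda+O^*(\eta^{3/2})$. This sum stays in $[0,M]$, so
$$\mathbb E\mathcal E\le2\lambda M.\tag{4}$$

*Omitting one member.* Fix $j$ and drop it from the subscripts of $X,b,e$. Let $\mathbb P'$ be the law under the shifts $a_i=\lambda\sum_{k\ne j}b_{i,k}$, and let $g_i$ denote the noise relative to these shifts. Put
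$$I_i=\sum_{l\le i}\max\big(0,-\langle b_l,a_l\rangle\big),\qquad\alpha=\mathbb E'\sum_{i\le L}\|b_i\|^2.$$
Under $\mathbb P'$, the set $A_j$ is independent of the walk and the other sets taken together.

Let $s$ be the vector of Definition 2 at step $i$. Both $b_i$ and $a_i$ have nonnegative inner product with $s$. This holds almost surely along the walk, because its law is absolutely continuous with respect to the unshifted one. Thus $\langle b_i,a_i\rangle\ge\langle b_i,a_i^\perp\rangle$, where $a_i^\perp$ is the component orthogonal to $s$.

Condition on the walk and the other sets, and apply diversity in the direction $a_i^\perp$. Cauchy–Schwarz and (4) then give
$$\mathbb E'I_L\le\sqrt{2\lambda M\alpha/D}.$$
On the other hand, (2) with $\psi(x)=x^2$ gives $\alpha\le2+2\mathbb E'I_L$. If $\lambda M/D\le1/16$, these inequalities imply $\mathbb E'I_L\le1$, and hence $\mathbb E'I_L\le\sqrt{8\lambda M/D}$.

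Let $\Delta_i=I_i+|\sum_{l\le i}e_l|$. Lemma 6 and Doob's inequality give $\mathbb E'\max_{i\le L}|\sum_{l\le i}e_l|=O^*(\sqrt\eta)$. So the first time $\tau$ at which $\Delta_i>1/\lambda$ satisfies
$$\mathbb P'[\tau\le L]\le\lambda\sqrt{8\lambda M/D}+o(1).\tag{5}$$

*Restoring the member.* By Lemma 9 and (1), the density of $\mathbb P$ with respect to $\mathbb P'$ up to time $i\le L$ is
$$\Lambda_i=\exp\Big(\lambda\sum_{l\le i}\langle b_l,g_l\rangle-\frac{\lambda^2}2\sum_{l\le i}\|b_l\|^2\Big)\le\exp\big(\lambda(X_i-X_0+\Delta_i)\big).\tag{6}$$
Before time $\tau$ this is at most $e^{\lambda+1}$. Under $\mathbb P$, each increment of $\ln\Lambda_i$ has fourth moment $O^*(\eta^2)$, so with probability $1-o(1)$ none exceeds one. Changing measure at time $\tau$ gives
$$\mathbb P[\tau\le L]\le e^{\lambda+2}\,\mathbb P'[\tau\le L]+o(1).$$

By Lemma 7, $X_0\ge p/2$. On the event that $\tau>L$ and $X_L<\eta$, inequality (6) gives
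$$\Lambda_L\le e^{2-\lambda p/2}\le\epsilon r/13,$$
which also bounds the $\mathbb P$-probability of that event. Together with (5), this shows that $\mathbb P[X_{L,j}<\eta]\le\epsilon r/4$ for every $j$, once $c$ is small enough.

*Conclusion.* By Markov's inequality and Lemma 8, the endpoint misses fewer than $rM$ sets except with probability $\epsilon/4+o(1)$. By (4), the ideal energy is at most $8\lambda M/\epsilon$ except with probability $\epsilon/4$.

Both events depend only on the sets and the path, so they transfer to the actual attack at a cost of $o(1)$. With probability $1-o(1)$, the actual energy is at most twice the ideal energy plus one. Lemma 7 now gives the stated distance. ∎

**Proof of Theorem 2.** By isotropy we may write $A_j=U_jA_j^\circ$, where the $U_j$ are independent uniformly random orthogonal maps. We condition on the sets $A_j^\circ$ and put $p_j=\sigma(A_j)$. Let $\delta\le\epsilon/4$ be small in terms of $\epsilon$, and let $\gamma=\delta^2/32$. Define
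$$w_{i,j}=\frac{b_{i,j}}{X_{i-1,j}+\theta},\qquad\alpha_i=\sum_{l\le i}\sum_j\|w_{l,j}\|^2,\qquad Y_i=\sum_j\ln\frac{X_{i,j}+\theta}{p_j+\theta}.$$
Then $Y_i\le K$ always, and $Y_0=o(1)$ by Lemma 7. Let $\mu_i$ be the smallest eigenvalue of the Gram matrix of the unit vectors $b_{i,j}/\|b_{i,j}\|$. Zero vectors are omitted, and $\mu_i=1$ if all of them vanish.

Call step $i\le L$ *good* if

- (a) all its sampling errors are at most $\eta$;
- (b) $\alpha_{i-1}\le(2+\delta)K$;
- (c) $\mu_i\ge1-\delta-\alpha_{i-1}/m$.

Under (b), the right side of (c) is at least $2\delta$. Goodness is determined before $g_i$ is revealed. Let $\tau$ be the first bad step, with $\tau=L+1$ if there is none. We analyze the steered walk that follows the attack before $\tau$ and has no shifts from $\tau$ on. It coincides with the attack when $\tau>L$.

*A good step.* The shortest vector $a^*$ with $\langle a^*,w_{i,j}\rangle=\|w_{i,j}\|^2$ for all $j$ satisfies
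$$\|a^*\|^2\le(\alpha_i-\alpha_{i-1})/\mu_i=O^*(\eta).$$
Since $\hat w_j=w_{i,j}+O^*(\eta)$, the objective of the codeword rule at $a^*$ is $\|a^*\|^2+O^*(\eta^{3/2})$. The minimizer does at least as well. Bounding each of the two terms of its objective gives
$$\|a_i\|^2\le\frac{\alpha_i-\alpha_{i-1}}{\mu_i}+O^*(\eta^{3/2}),\qquad\langle a_i,w_{i,j}\rangle=\|w_{i,j}\|^2+O^*(\eta^{5/4}).\tag{7}$$
Using (c) and bounding the resulting sum by an integral, we obtain for $i<\tau$
$$\mathcal E_i\le m\ln\frac{1-\delta}{1-\delta-\alpha_i/m}+o(1)\le m\ln\frac1\delta.\tag{8}$$

*Progress.* Apply (2) and (7) with $\psi(x)=\ln(x+\theta)$. In a good step, $Y_i-Y_{i-1}$ has conditional mean $(\alpha_i-\alpha_{i-1})/2+O^*(\eta^{5/4})$. By (1), its conditional variance is at most
$$\Big\|\sum_jw_{i,j}\Big\|^2+O^*(\eta^{3/2})\le M(\alpha_i-\alpha_{i-1})+O^*(\eta^{3/2}).$$
Over the good steps these variances sum to at most $3MK\le3cK^2$. By (8), the martingale $\sum_l\langle a_l,g_l\rangle$ has variance at most $m\ln(1/\delta)$.

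Apply Kolmogorov's maximal inequality to the two martingales, and Chebyshev's inequality to the sampling errors. We get an event $G$ of probability at least $1-3c/\gamma^2-o(1)$ on which (a) never fails and, for all $i<\tau$,
$$Y_i\ge\frac{\alpha_i}2-2\gamma K,\qquad\sum_{l\le i}\langle a_l,g_l\rangle\le\gamma m.\tag{9}$$
Since $Y_i\le K$, on $G$ we have $\alpha_i\le(2+4\gamma)K\le(2+\delta)K$ for all $i<\tau$. So on $G$, the first bad step must violate (c).

*The gradients stay well conditioned.* Fix $i\le L$ and an integer $0\le k\le(2+\delta)K$. Put $\mu=1-\delta-k/m$. Suppose that $G$ holds, $\tau=i$, and $\lfloor\alpha_{i-1}\rfloor=k$. Then the event
$$F=\{Y_{i-1}\ge k/2-\gamma m\ \text{ and }\ \mu_i<\mu\}$$
occurs. Also, by (8), (9) and Lemma 9, the density $\Lambda$ of our walk with respect to the unshifted walk, up to time $i-1$, satisfies
$$\ln\Lambda=\sum_{l<i}\langle a_l,g_l\rangle+\frac{\mathcal E_{i-1}}2\le\frac m2\ln\frac{1-\delta}\mu+2\gamma m.\tag{10}$$

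We bound the probability of $F$ under the unshifted walk. There $u_{i-1}$ is independent of the $U_j$, and we condition on it. The variables $X_{i-1,j}$ are then independent with means $p_j$. Hence $\mathbb Ee^{Y_{i-1}}=1$, and the first condition in $F$ has probability at most $e^{-k/2+\gamma m}$.

Composing $U_j$ with an orthogonal map that fixes $u_{i-1}$ preserves its law, preserves $X_{i-1,j}$ and $\|b_{i,j}\|$, and rotates $b_{i,j}$. Given all these scalars, the directions of the nonzero $b_{i,j}$ are therefore independent and uniform in $u_{i-1}^\perp$. Lemma 10 shows that the unshifted probability of $F$ is at most
$$\exp\Big(-\frac k2-\frac m2(\mu-1-\ln\mu)+2\gamma m\Big).$$

Multiply this by the bound on $\Lambda$ from (10). The terms in $\ln\mu$ cancel, and $k/m+\mu=1-\delta$. The case under consideration thus has probability at most
$$\exp\Big(\frac m2\big(\ln(1-\delta)+\delta\big)+4\gamma m\Big)\le e^{-\delta^2m/8}.$$
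There are at most $L(m+1)\le\mathrm{poly}(m)\,e^{O(cm)}$ pairs $(i,k)$. For small $c$, it follows that $\Pr[G\text{ and }\tau\le L]=o(1)$.

*Every member is fooled.* Apply (2) with $\psi(x)=1/(x+\theta)$. By (7), its two main terms cancel up to $O^*(\eta^{5/4})$ in each good step. Since $X_{0,j}\ge p/2$,
$$\mathbb E\frac1{X_{\tau-1,j}+\theta}\le\frac3p,\qquad\text{so}\qquad\Pr[\tau>L\text{ and }X_{L,j}<\theta]\le\frac{6\theta}p=\frac6{m^2}.$$
Take a union bound over $j$ and apply Lemma 8, using (8) and $\theta\ge\eta$. Except with probability $3c/\gamma^2+o(1)$, the event $G$ holds, $\tau>L$, and the output lies in every $A_j$.

Finally, Lemma 7 and (8) give, outside a further event of probability $o(1)$,
$$\|u-v\|^2\le\frac1{m-4}\Big(m\ln\frac{1-\delta}{1-\delta-(2+\delta)K/m}+o(1)\Big).$$
As $\delta\to0$, the ratio of this logarithm to $\ln\frac1{1-2K/m}$ tends to one, uniformly for $2K/m\in(0,1-\epsilon]$. The additive error is negligible because $K\ge1$. Choosing first $\delta$ and then $c$ small enough completes the proof. ∎

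## B Probability inequalities

**Lemma 9 (Change of measure).** *Let $\mathbb P$ and $\mathbb P'$ be the laws of two steered walks, including the sets and the auxiliary randomness. Suppose the shift of the first exceeds that of the second by $d_l$ at step $l$, and let $g_l$ be the noise relative to the shifts of $\mathbb P'$. Up to time $i$,*
$$\frac{d\mathbb P}{d\mathbb P'}=\exp\sum_{l\le i}\Big(\langle d_l,g_l\rangle-\tfrac12\|d_l\|^2\Big),\qquad\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\,\mathbb E_{\mathbb P}\sum_{l\le i}\|d_l\|^2.$$
*The total variation distance is at most $\sqrt{\mathrm{KL}/2}$, and every event $F$ satisfies $\mathbb P[F]\ln(1/\mathbb P'[F])\le\mathrm{KL}+\ln2$.*

*Proof.* Multiply the ratios of the Gaussian densities, and note that $g_l-d_l$ is standard Gaussian under $\mathbb P$. The last two claims are Pinsker's inequality and the data processing inequality for $\mathbf 1_F$. ∎

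**Lemma 10 (Smallest eigenvalue).** *For all $\delta,\gamma\in(0,1/2)$ there is $c>0$ with the following property. Take $M\le cm$ independent uniform unit vectors in $\mathbb R^{m-1}$, and let $\mu\in[\delta,1-\delta]$. Their Gram matrix has an eigenvalue below $\mu$ with probability at most*
$$\exp\Big(-\frac m2(\mu-1-\ln\mu)+\gamma m\Big).$$

*Proof.* Put $n=m-1$ and $\varphi(\mu)=\mu-1-\ln\mu$. Realize the vectors as the normalized columns of an $n\times M$ matrix $W$ with independent $N(0,1/n)$ entries.

The column lengths are independent of the directions. They are all at most one with probability at least $2^{-M}$, since the median of a chi-squared variable is below its mean. Shortening columns cannot increase the least singular value. So the probability in question is at most $2^M\Pr[\lambda_{\min}(W^\top W)<\mu]$.

Gaussian concentration gives $\Pr[\|W\|>2+z]\le e^{-nz^2/2}$. Choose $C_0$ so that $\Pr[\|W\|>C_0]\le e^{-n\varphi(\delta)}$. Then choose $\omega>0$ so that, throughout the range of $\mu$, the number $\mu'=(\sqrt\mu+C_0\omega)^2$ satisfies $\mu'\le1$ and $\varphi(\mu')\ge\varphi(\mu)-\gamma$.

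Take an $\omega$-net of the unit sphere of $\mathbb R^M$ with at most $(3/\omega)^M$ points. If $\|W\|\le C_0$ and $\lambda_{\min}(W^\top W)<\mu$, then some net point $x$ has $\|Wx\|^2\le\mu'$. For each $x$, the chi-squared Chernoff bound gives this probability at most $e^{-n\varphi(\mu')/2}$. The total is at most
$$2^M\Big(e^{-n\varphi(\delta)}+(3/\omega)^Me^{-n(\varphi(\mu)-\gamma)/2}\Big),$$
which is within the stated bound when $c$ is small enough. ∎
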